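# Quantum Tilted Loss of Shallow Circuits: Classical Simulation at Shot-Noise Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantum Tilted Loss (QTL) replaces the mean energy in a variational algorithm by $\gamma^{-1}\log\mathrm{Tr}(e^{\gamma O}\rho)$. Beyond a constant tilt it is hard to approximate even for product states, so it might appear to escape the classical simulations known for local losses. We show that its classical cost is controlled by its shot cost. Consider an $n$-qubit circuit of constant depth and arbitrary connectivity, and a bounded-degree local Hamiltonian, commuting or not. A deterministic classical algorithm computes $\mathrm{Tr}(e^{\gamma O}\rho)$ to the noise level of $N$ ideal energy measurements in time $nN^{\mathcal O(1+|\gamma|)}$. If the spectrum consists of integers, as in QAOA for MaxCut on bounded-degree graphs, time $\mathrm{poly}(n,N)$ suffices for all tilts at once. For general Hamiltonians the exponent cannot be lowered to $\mathcal O(|\gamma|^{1-\epsilon})$, unless all $m$-qubit bounded-error circuits of depth $m^{o(1)}$ can be simulated in time $\exp(\mathcal O(m^{1-\epsilon/2}))$. At constant tilt, therefore, measuring the QTL of such circuits offers at most a polynomial advantage.

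## I. Introduction

Variational quantum algorithms train a parameterized circuit using loss values measured on a quantum device. Shallow circuits with local losses are attractive because their gradients can be resolved with few shots. The light cones that make them trainable, however, also make the loss classically computable. This pattern recurs across many trainable models [1].

Nonlinear objectives are a natural candidate for breaking it. Examples include CVaR [2], the Gibbs objective [3] and spectral filters [4]; see Ref. [5] for a general discussion. Qiu, Lumbreras, Li and Rebentrost [6] developed the Quantum Tilted Loss as a framework for such objectives and described a trade-off between trainability and estimability. They left the estimation of general non-commuting Hamiltonians open, and stressed that sampling cost and quantum advantage should be assessed together. Light cones do not settle the matter. The QTL of MaxCut in the state $|+\rangle^{\otimes n}$ is an antiferromagnetic Ising free energy, which has no efficient approximation scheme at large constant tilt unless $\mathsf{NP}=\mathsf{RP}$ [7].

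Existing classical algorithms cover particular regimes. Zero-free regions and cluster expansions handle tilts below a small constant [8–10], and further algorithms exploit two-dimensional geometry [8,11]. Zhang, Wu and Yuan [12] reach larger tilts when at least half of the state's weight lies on the ground state, at a cost doubly exponential in the tilt. Coudron et al. [13] estimate output probabilities of constant-depth circuits in polynomial time, which corresponds to infinite tilt for a Hamming-distance cost.

In this work we allow any tilt and assume no geometry, spectral gap or overlap. We ask the classical computer only to be as accurate as the measurements it replaces. For constant-depth circuits and bounded-degree local Hamiltonians, our contributions are the following.

- **Estimability implies simulability.** The accuracy of $N$ shots is reached classically in time $nN^{\mathcal O(1+|\gamma|)}$ (Theorem 5). The result extends to gradients and to local observables of the tilted state. For lattice circuits of polylogarithmic depth, the time is quasi-polynomial when $N$ is polynomial and the tilt is polylogarithmic.

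- **One surrogate for all tilts.** For integer spectra, a single distribution on $\mathcal O(\log N)$ energies, computable in time $\mathrm{poly}(n,N)$, is as accurate as $N$ shots at every tilt (Theorem 6). This covers tilted QAOA for MaxCut on bounded-degree graphs under any tilt schedule.

- **A matching conditional lower bound.** A low-depth computation on $m$ qubits can be read from the QTL of a product state with $|\gamma|\log N$ almost linear in $m$ (Theorem 9). The exponent in Theorem 5 is thus essentially optimal unless such computations have subexponential classical simulations.

The algorithm is Gauss quadrature, equivalently the Lanczos method, applied to moments obtained from linked clusters. Methods of this kind have long been used in lattice physics [14,15]. The standard convergence bounds require a number of moments that grows with $\|O\|$ [16]. What we add is a bound independent of system size, together with the reduction that limits its improvement.

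## II. Quantum Tilted Loss and its shot cost

### A. Notations and preliminaries

Let $|\psi\rangle=U|0^n\rangle$ be the ansatz state and $O$ the cost Hamiltonian. We write $\mu$ for the distribution of the outcome when $O$ is measured on $|\psi\rangle$, and $\sigma^2$ for its variance.

**Definition 1 (Range).** The pair $(O,U)$ has *range* $w$ if
$$H:=U^\dagger OU=\sum_a h_a,$$
where each $h_a$ is Hermitian with $\|h_a\|\le1$ and acts on a nonempty set $X_a$ of at most $w$ qubits, and each qubit lies in at most $w$ of the sets $X_a$.

If $O$ alone has range $w_0$, a depth-$D$ circuit of two-qubit gates gives $w\le2^Dw_0$. If both are geometrically local on a lattice of fixed dimension, then $w=\mathrm{poly}(D)$. Local noise is included by dilating each noise channel with its own ancillas.

The terms $h_a$ are given as matrices, and running times count arithmetic operations. For rational input the moments below are computed exactly. The remaining step, a small eigenvalue problem or a linear program, takes time polynomial in the bit length.

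### B. Definition and properties

Following Ref. [6], put
$$Z_\gamma=\langle\psi|e^{\gamma O}|\psi\rangle,\qquad \mathcal L_\gamma=\frac1\gamma\log Z_\gamma\qquad(\gamma\ne0).$$
The average of $e^{\gamma E}$ over $N$ ideal energy measurements has mean $Z_\gamma$ and variance $(Z_{2\gamma}-Z_\gamma^2)/N$.

**Definition 2 (Shot cost and $N$-shot accuracy).** The *shot cost* is $S_\gamma=Z_{2\gamma}/Z_\gamma^2\ge1$. A number $\tilde Z$ has *$N$-shot accuracy* if
$$|\tilde Z-Z_\gamma|\le\sqrt{Z_{2\gamma}/N}=Z_\gamma\sqrt{S_\gamma/N}.\tag{1}$$

When $S_\gamma\ge2$, the right side is within a factor $\sqrt2$ of the experiment's standard error. Otherwise, Eq. (1) gives relative error at most $\sqrt{2/N}$. For $\varepsilon\le1/2$ and $N\ge S_\gamma/\varepsilon^2$, it determines $\mathcal L_\gamma$ to within $2\varepsilon/|\gamma|$. The ratio $N/S_\gamma$ is the effective sample size of importance sampling, which is also used for shot budgeting in Ref. [17].

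Our main structural tool says that a small tilt changes the energy variance by at most a constant factor, however large the system is.

**Lemma 3 (Stability of the variance).** *Let $(O,U)$ have range $w$, and put $r=10^{-6}w^{-4}$. For all real $|t|\le r$,*
$$\frac{\sigma^2}{2}\le\frac{d^2}{dt^2}\log Z_t\le\frac{3\sigma^2}{2}.$$

The usual cluster-expansion bounds on this derivative are proportional to $n$. Lemma 3 has the true variance in their place, even when that variance is small because different terms cancel. The proof is in Appendix A.

One consequence is an instance-wise lower bound on the shot cost,
$$\log S_\gamma\ge\tfrac14\sigma^2\min\{\gamma^2,r^2\}.\tag{2}$$
At constant range and tilt, the shot cost can therefore be polynomial only if $\sigma^2=\mathcal O(\log n)$.

The second tool is the standard linked-cluster computation, recalled in Appendix B.

**Lemma 4 (Low moments).** *For range $w$, the first $2K-1$ moments of $\mu$ can be computed in time $n\,2^{\mathcal O(wK)}$.*

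## III. Classical simulation of QTL

All proofs for this section are in Appendix B.

### A. Finite tilt for non-commuting Hamiltonians

We replace $\mu$ by a distribution with few atoms and the same low moments.

> **Algorithm 1: classical surrogate for the QTL**
>
> **Input:** the terms $h_a$, a tilt $\gamma$, an order $K$.
> 1. Compute the moments of $\mu$ up to order $2K-1$.
> 2. Form the Gauss quadrature $\tilde\mu$, the distribution with at most $K$ atoms that has these moments.
> 3. Return $\tilde Z_\gamma=\int e^{\gamma x}\,d\tilde\mu(x)$ and $\tilde{\mathcal L}_\gamma=\gamma^{-1}\log\tilde Z_\gamma$.

**Theorem 5 (Shot cost bounds classical cost).** *Let $(O,U)$ have range $w$. For every $\gamma\ne0$ and $K\ge1$,*
$$0\le1-\frac{\tilde Z_\gamma}{Z_\gamma}\le2S_\gamma^{10}\exp\!\Big(-\frac K4\min\Big\{1,\frac r{|\gamma|}\Big\}\Big).\tag{3}$$
*For every $N\ge2$, the order $K=\lceil44\max\{1,|\gamma|/r\}\log N\rceil$ gives $N$-shot accuracy, in time*
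$$n\,N^{\mathcal O(w^5(1+|\gamma|))}.$$

The algorithm does not need to know $S_\gamma$. There is no conflict with the hardness result of Ref. [7], since Eq. (1) gives a small relative error only when $N$ exceeds the shot cost.

The proof treats $Z_z-\tilde Z_z$ as a function of a complex tilt $z$. This function vanishes to order $2K$ at the origin. By Lemma 3, after normalization it is bounded by a power of $S_\gamma$ on a strip that contains the origin in its interior. A Schwarz-type inequality then makes it small at $z=\gamma$. We never continue $\log Z_z$ along the strip, so zeros of the partition function there cause no difficulty.

### B. Integer spectra and tilted QAOA

For integer energies, $Z_z$ is periodic in the imaginary direction. If $\tilde\mu$ also lives on the integers, the zero at the origin repeats at every multiple of $2\pi i$. This removes the dependence on the tilt.

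Accordingly, let $I$ be the set of integers of absolute value at most $\max\{nw,K\}$. Replace step 2 by a linear program: among distributions on $I$ with the computed moments, take one that minimizes the moment of order $2K$.

**Theorem 6 (One surrogate for all tilts).** *Let $(O,U)$ have range $w$, and let $O$ have integer spectrum. The resulting $\tilde\mu$ has at most $2K$ atoms, and for all real $\gamma$,*
$$0\le1-\frac{\tilde Z_\gamma}{Z_\gamma}\le2S_\gamma^{10}e^{-Kr/28}.\tag{4}$$
*For $N\ge2$ and $K=\lceil308\,r^{-1}\log N\rceil$, it has $N$-shot accuracy at every tilt and is computed in time $\mathrm{poly}(n)\,N^{\mathcal O(w^5)}$.*

Taking $O$ to be the Hamming distance from a given string and letting $\gamma\to-\infty$ recovers the polynomial-time estimate of output probabilities in Ref. [13].

### C. Gradients, tilted states and ground energies

The parameter-shift rule of Ref. [6] reads
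$$\partial_k\mathcal L_\gamma=\frac{v_k}{\gamma}\,\frac{Z_\gamma(\theta^+)-Z_\gamma(\theta^-)}{Z_\gamma(\theta)},$$
where $\pm v_k$ are the eigenvalues of the generator and $\theta^\pm$ are the shifted parameters.

**Corollary 7 (Gradients and tilted states).** *Let all circuits involved have range $w$ with respect to $O$, and let $0<\varepsilon\le1/2$. Each of the following takes time $n(S/\varepsilon)^{\mathcal O(w^5(1+|\gamma|))}$.*

1. *If $Z_{2\gamma}\le S\,Z_\gamma(\theta)^2$ at $\theta$ and at $\theta^\pm$, computing $\partial_k\mathcal L_\gamma$ to within $4\varepsilon v_k/|\gamma|$.*
2. *If $S_\gamma\le S$, $\|M\|\le1$, and $U^\dagger MU$ acts on at most $w$ qubits, computing the mean of $M$ in the tilted state $e^{\gamma O/2}|\psi\rangle/\sqrt{Z_\gamma}$ to within $4\varepsilon$.*

Overlap with the ground space bounds the shot cost at every negative tilt, which gives the next corollary.

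**Corollary 8 (Ground energies).** *Let $(O,U)$ have range $w$, and let $|\psi\rangle$ have weight at least $\chi$ on the ground space of $O$, with $\chi$ given. For $0<\delta\le1$, the ground energy can be computed to absolute error $\delta$ in time*
$$n\exp\!\big(\mathcal O(w^5\log^2(4/\chi)/\delta)\big).$$
*For integer spectra it can be computed exactly in time $\mathrm{poly}(n)(4/\chi)^{\mathcal O(w^5)}$.*

The error here is not rescaled by $\|O\|$, as it is in the dequantizations of Refs. [18,19]. At constant $w$ and $\delta$, the time is quasi-polynomial for inverse-polynomial overlap, a regime raised as an open question in Ref. [12].

The second statement applies to constant-depth QAOA on bounded-degree graphs. If it outputs a maximum cut with inverse-polynomial probability, then the value of that cut is classically computable from the graph and the angles in polynomial time.

## IV. Limits of classical simulation

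### A. Encoding a computation in the tilt

We now show that large tilt has computational power even when the ansatz is trivial.

**Theorem 9 (Tilt encodes low-depth circuits).** *Let $L\ge1$ be an integer and $m=2^d\ge2$. Let $C$ be a depth-$D$ circuit of one- and two-qubit gates on $|0^m\rangle$ whose output qubit equals 1 with probability $p$. Put*
$$T=2D(dL+1)+dL,\qquad R=2m^{1+6/L}(T+1)^2.$$
*For every $\gamma\le-1$, one can efficiently construct a Hamiltonian $O\succeq-1/|\gamma|$ on $\mathcal O(mT)$ qubits, of range $\mathcal O(L)$, such that in the all-zero state*
$$Z_\gamma=z_0+p\,(z_1-z_0),\qquad z_1-z_0\ge\frac{e^{-8R/|\gamma|}}{32(T+1)^6}.\tag{5}$$
*The numbers $z_0,z_1$ depend only on $m,D,L,\gamma$. Two evaluations with $N$-shot accuracy, where*
$$N=\big\lceil10^6(T+1)^{12}e^{16R/|\gamma|}\big\rceil,$$
*distinguish $p\ge2/3$ from $p\le1/3$.*

Tilt and shots can thus be exchanged along the curve $|\gamma|\log N\approx R$. On these instances $e^{\gamma O}\preceq e\,\mathbb I$, so a quantum computer attains $N$-shot accuracy by phase estimation in time $\mathrm{poly}(n,|\gamma|,N)$.

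A sequential Feynman–Kitaev clock [20] needs an imaginary time quadratic in the number of gates, which would only exclude exponents below $\sqrt{|\gamma|}$. We use many clocks, as in space-time circuit-to-Hamiltonian mappings [21,22], but arrange them on a binary tree with a random lag on each edge. This keeps them synchronized and gives the initial configuration weight $1/(T+1)$. It also makes the effective resistance between the initial and final configurations almost linear in $m$. The proof is in Appendix C.

**Corollary 10 (Conditional optimality).** *Fix $0<\epsilon<1$. Suppose that, for every fixed range, a randomized classical algorithm attains $N$-shot accuracy for all $|\gamma|\ge1$ in time $\mathrm{poly}(n)\,N^{\mathcal O(|\gamma|^{1-\epsilon})}$. Then every bounded-error computation on $m$ qubits of depth $m^{o(1)}$, with arbitrary connectivity, can be decided classically in time $\exp(\mathcal O(m^{1-\epsilon/2}))$.*

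We know of no such simulation, but its impossibility is an assumption.

### B. Comparative analysis of simulation regimes

The table collects the results for constant range.

| Reference | Tilt | Further condition | Accuracy | Time |
|---|---|---|---|---|
| [8–10] | below a small constant | none | relative | polynomial |
| [12] | negative | ground-state weight $\ge1/2$ | relative | doubly exponential in the tilt |
| [13] | $-\infty$ | Hamming-distance cost | additive | polynomial |
| Theorem 5 | any | none | $N$-shot | $nN^{\mathcal O(1+\lvert\gamma\rvert)}$ |
| Theorem 6 | all at once | integer spectrum | $N$-shot | $\mathrm{poly}(n,N)$ |

## V. Conclusion and Discussions

For shallow circuits, the quantity that sets the measurement budget of the QTL also bounds its classical cost. With integer costs, measuring the loss gives at most a polynomial advantage under any tilt schedule. With general Hamiltonians, the degree of the advantage is at most linear in the tilt, and this is essentially attained under the assumption above. A superpolynomial advantage in measuring the QTL at constant range therefore requires both a growing tilt and a non-integer spectrum.

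These results concern loss values, gradients and local observables. They do not simulate sampling from the trained circuit. The constants are also unoptimized and much too large to serve as practical estimates.

Several questions remain.

1. **Sharp filters.** Is CVaR classically computable at shot-noise accuracy? Its filter is not analytic, so our argument does not apply directly.
2. **Weighted diagonal costs.** Does the tilt-independent bound of Theorem 6 hold for commuting terms with arbitrary real weights?
3. **Ground energies.** Is the exponent in Corollary 8 optimal? Theorem 9 concerns the loss and does not decide this.

# Supplemental material

## Appendix A: Proof of Lemma 3

Write $|0\rangle=|0^n\rangle$ and $r_1=1/(80w^3)$. We divide the proof into four steps.

**Step 1: $Z_z\ne0$ for complex $|z|\le r_1$.** Results of this form are known [9,10]. We include a proof by Dobrushin's induction [23].

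Call two terms adjacent if their supports meet. Each term is adjacent to at most $\mathfrak d=w^2$ terms, counting itself. At most $(e\mathfrak d)^{j-1}$ connected sets of $j$ terms contain a given term [24].

For sets $A,B$ of terms, put
$$H_A=\sum_{a\in A}h_a,\qquad Z(A)=\langle0|e^{zH_A}|0\rangle,\qquad \omega(B)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}Z(A).$$
The weight $\omega(B)$ collects the words in the exponential series that use exactly the terms in $B$. Hence $|\omega(B)|\le x^{|B|}$, where $x=e^{|z|}-1\le1/(4e\mathfrak d)$.

Since $Z$ factorizes over connected components, so does $\omega$. In $Z(A)=\sum_{B\subseteq A}\omega(B)$, isolate the component containing a fixed $a\in A$:
$$Z(A)=Z(A\setminus a)+\sum_{\substack{a\in B\subseteq A\\B\text{ connected}}}\omega(B)\,Z(A\setminus B^+).$$
Here $B^+$ is the set of terms adjacent to a term of $B$, so $|B^+|\le\mathfrak d|B|$.

We show by induction on $|A|$ that $Z(A)\ne0$ and $|Z(A)/Z(A\setminus a)-1|\le1/(2\mathfrak d)$. Removing terms one at a time, the hypothesis gives
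$$\left|\frac{Z(A\setminus B^+)}{Z(A\setminus a)}\right|\le\Big(1-\frac1{2\mathfrak d}\Big)^{-\mathfrak d|B|}\le2^{|B|}.$$
Therefore
$$\left|\frac{Z(A)}{Z(A\setminus a)}-1\right|\le\sum_{j\ge1}(e\mathfrak d)^{j-1}(2x)^j\le4x\le\frac1{2\mathfrak d},$$
which closes the induction.

**Step 2: energy is controlled by the number of excitations.** Subtract $\langle0|h_a|0\rangle$ from each term. This changes neither the zeros of $Z_z$ nor the second derivative of its logarithm. Now $\|h_a\|\le2$, $\langle0|h_a|0\rangle=0$ and $\|H|0\rangle\|=\sigma$.

Let $n_i=|1\rangle\langle1|_i$. For a unit vector $\phi$, put $\nu=\sum_i\|n_i\phi\|^2$. We claim that
$$|\langle\phi|H|\phi\rangle|\le2\sigma\sqrt\nu+6w^2\nu.\tag{A1}$$

Let $P_X$ project onto the all-zero state of a set $X$ of qubits, and let $Q_X=\mathbb I-P_X\preceq\sum_{i\in X}n_i$. Since $P_{X_a}h_aP_{X_a}=0$,
$$h_a=Q_{X_a}h_aQ_{X_a}+h_aP_{X_a}+P_{X_a}h_a.$$
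The first summands contribute at most $2\sum_a\|Q_{X_a}\phi\|^2\le2w\nu$ in total.

For the others, order the qubits. Let $F_{a,i}$ project onto the strings in which $i$ is the first excited qubit of $X_a$. Then
$$\sum_ah_aP_{X_a}=\sum_iV_i,\qquad V_i=\sum_{a:\,i\in X_a}F_{a,i}h_aP_{X_a}.$$
We have $V_i=n_iV_i$ and $\|V_i\|\le2w$. The operator $V_i$ is supported on $Y_i=\bigcup_{a:\,i\in X_a}X_a$, and each qubit lies in at most $w^2$ of the sets $Y_i$.

The vector $V_i|0\rangle$ is the component of $H|0\rangle$ whose first excited qubit is $i$. These components are orthogonal, so
$$\sum_i\|V_iP_{Y_i}\|^2=\sum_i\|V_i|0\rangle\|^2=\sigma^2.$$
By Cauchy–Schwarz,
$$\sum_i|\langle\phi|V_i|\phi\rangle|\le\sum_i\|n_i\phi\|\big(\|V_iP_{Y_i}\|+2w\|Q_{Y_i}\phi\|\big)\le\sigma\sqrt\nu+2w^2\nu.$$
The adjoint terms obey the same bound, which proves Eq. (A1).

**Step 3: growth on the real axis.** Each application of $H$ creates at most $w$ excitations. In $\langle0|H^j|0\rangle$ we may therefore compress $H$ to the span of strings of weight at most $wj$. Equation (A1) bounds the norm of this compression, so
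$$|\langle0|H^j|0\rangle|\le\big(2\sigma\sqrt{wj}+6w^3j\big)^j\le\big(\sigma^2/w^2+7w^3j\big)^j.$$
Use $(a+b)^j\le(2a)^j+(2b)^j$ and $j^j\le e^jj!$. For real $|t|\le r_1$,
$$Z_t\le e^{2r_1\sigma^2/w^2}+\sum_{j\ge0}(14e/80)^j\le3e^{2r_1\sigma^2/w^2}.$$

Apply this to $q$ independent copies of the system. They have the same range, variance $q\sigma^2$ and partition function $Z_t^q$. Taking $q$-th roots and letting $q\to\infty$ removes the factor 3:
$$\log Z_t\le2r_1\sigma^2/w^2=160\,w\,r_1^2\sigma^2.\tag{A2}$$

**Step 4: the second derivative.** By Step 1, $\Lambda(z)=\log Z_z=\sum_{j\ge2}c_jz^j$ is analytic for $|z|<r_1$, with $c_2=\sigma^2/2$. Since $|Z_z|\le Z_{\mathrm{Re}\,z}$, its real part is at most the right side of Eq. (A2).

Carathéodory's inequality states that if an analytic function on $|z|<r_1$ vanishes at zero and has real part at most $M$, then its Taylor coefficients satisfy $|c_j|\le2Mr_1^{-j}$. Thus $|c_j|\le320w\sigma^2r_1^{2-j}$. As $r/r_1=8\cdot10^{-5}/w$, for $|t|\le r$ we obtain
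$$|\Lambda''(t)-\sigma^2|\le320w\sigma^2\sum_{j\ge3}j(j-1)(r/r_1)^{j-2}\le320w\sigma^2\cdot\frac{7r}{r_1}\le\frac{\sigma^2}2.\qquad\blacksquare$$

## Appendix B: Classical simulation

### 1. Proof of Lemma 4

Let $\kappa_j(H_A)$ be the $j$-th cumulant of $H_A$ in $|0\rangle$. The cumulant of $\sum_at_ah_a$ is a homogeneous polynomial of degree $j$ in the variables $t_a$. The sum
$$\sum_{A\subseteq B}(-1)^{|B\setminus A|}\kappa_j(H_A)$$
collects the coefficients of the monomials involving exactly the variables in $B$. It vanishes if $|B|>j$. It also vanishes if $B$ is disconnected, because cumulants add over independent systems.

Hence $\kappa_j(H)$ is the sum of these expressions over connected sets $B$ of size at most $j$. There are at most $nw$ terms, so these sets can be listed in time $n(2w)^{\mathcal O(j)}$; see Lemma 1 of Ref. [9]. Each involves at most $wj$ qubits and is evaluated directly in time $2^{\mathcal O(wj)}$. The moments follow by exponentiating the cumulant series. $\blacksquare$

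### 2. Proof of Theorem 5

Replacing $O$ by $-O$ and subtracting the mean, we may assume that $\gamma>0$ and that $\mu$ has mean zero. These operations preserve $S_\gamma$ and the ratio $\tilde Z_\gamma/Z_\gamma$.

**Step 1: the error function.** If $\mu$ has at most $K$ atoms, then $\tilde\mu=\mu$. Otherwise the Gauss remainder formula [25] states that, for smooth $f$, the error $\int f\,d\mu-\int f\,d\tilde\mu$ is a positive multiple of $f^{(2K)}$ at some real point. In both cases,
$$0<\tilde Z_t\le Z_t\qquad\text{for all real }t.\tag{B1}$$
The entire function $\Delta(z)=Z_z-\tilde Z_z$ therefore satisfies $|\Delta(z)|\le2Z_{\mathrm{Re}\,z}$. Since the moments agree, it vanishes to order at least $2K$ at zero.

**Step 2: a bound on a strip.** Put $\Lambda(t)=\log Z_t$, $s=\log S_\gamma$ and $\tau=\min\{r,\gamma\}$. The function $\Lambda$ is convex, with $\Lambda(0)=\Lambda'(0)=0$. By Lemma 3,
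$$s=\int_0^{2\gamma}\min\{t,2\gamma-t\}\Lambda''(t)\,dt\ge\int_0^\gamma t\Lambda''(t)\,dt\ge\frac{\sigma^2\tau^2}4.$$
This proves Eq. (2). The upper bound in Lemma 3 then gives
$$\Lambda(-\tau)\le\tfrac34\sigma^2\tau^2\le3s,$$
$$\tau\mathcal L_\gamma\le\tau\Lambda'(\gamma)\le\tfrac32\sigma^2\tau^2+\int_\tau^\gamma t\Lambda''(t)\,dt\le7s.$$
The convex function $\Lambda(t)-t\mathcal L_\gamma$ is thus at most $10s$ at $t=-\tau$, and it equals $s$ at $t=2\gamma$. Consequently $F(z)=e^{-z\mathcal L_\gamma}\Delta(z)$ satisfies
$$|F(z)|\le2S_\gamma^{10}\qquad(-\tau\le\mathrm{Re}\,z\le2\gamma).\tag{B2}$$
Also, $F(\gamma)=1-\tilde Z_\gamma/Z_\gamma$.

**Step 3: dividing out the zeros.** Let $W=2\gamma+\tau$ be the width of the strip. For real $y$, define
$$b_y(z)=\frac{\sin\big(\pi(z-iy)/2W\big)}{\sin\big(\pi(z+2\tau-iy)/2W\big)}.$$
This function is analytic on the closed strip, and its only zero there is a simple one at $iy$. From $|\sin(u+iv)|^2=\sin^2u+\sinh^2v$, its modulus equals one on both boundary lines and tends to one at infinity. For $|y|\le\gamma$, the same identity gives
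$$1-|b_y(\gamma)|^2\ge\frac{\sin\big(\pi(\gamma+\tau)/W\big)\sin(\pi\tau/W)}{\cosh^2(\pi y/2W)}\ge\frac{(\sqrt3/2)\,(2\tau/3\gamma)}{\cosh^2(\pi/4)}\ge\frac{\tau}{4\gamma}.$$

Suppose $F$ vanishes to order at least $2K$ at $J$ distinct points $iy$ with $|y|\le\gamma$. Its quotient by the corresponding factors $b_y^{2K}$ is bounded and analytic on the strip, and obeys Eq. (B2) on the boundary. The maximum principle for bounded functions on a strip yields
$$|F(\gamma)|\le2S_\gamma^{10}\exp\!\Big(-\frac{KJ\tau}{4\gamma}\Big).\tag{B3}$$
Taking $J=1$ proves Eq. (3).

**Step 4: $N$-shot accuracy.** The stated $K$ makes the exponential in Eq. (3) at most $N^{-11}\le1/(2N^{10})$. Together with Eq. (B1), this gives
$$0\le1-\tilde Z_\gamma/Z_\gamma\le\min\{1,(S_\gamma/N)^{10}\}\le\sqrt{S_\gamma/N}.$$
The running time follows from Lemma 4. $\blacksquare$

### 3. Proof of Theorem 6

We first establish Eq. (B1), by the duality argument for discrete moment problems [26]. The linear program is feasible, because $\mu$ is supported on $I$. Its dual maximizes $\int P\,d\mu$ over polynomials $P$ of degree below $2K$ with $P(x)\le x^{2K}$ on $I$.

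Since $|I|\ge2K$, the dual polyhedron contains no line and so has an optimal vertex. At that vertex $2K$ constraints are tight. Thus
$$q(x):=x^{2K}-P(x)=\prod_{i=1}^{2K}(x-x_i)$$
has distinct roots in $I$ and is nonnegative on $I$. By complementary slackness, $\tilde\mu$ is supported on these roots.

Let $P_t$ be the polynomial of degree below $2K$ that interpolates $e^{tx}$ at the roots. For each $x\in I$, the interpolation remainder gives a real $\xi$ with
$$e^{tx}-P_t(x)=\frac{t^{2K}e^{t\xi}}{(2K)!}\,q(x)\ge0.$$
Hence $\tilde Z_t=\int P_t\,d\tilde\mu=\int P_t\,d\mu\le Z_t$.

Steps 2 and 3 of the previous proof now apply. Both distributions live on the integers, so $\Delta$ vanishes to order at least $2K$ at every point of $2\pi i\mathbb Z$. Subtracting the mean does not move these zeros. We may therefore take
$$J=2\lfloor\gamma/2\pi\rfloor+1\ge\max\{1,\gamma/2\pi\}$$
in Eq. (B3). Then $J\tau/\gamma\ge r/7$, which proves Eq. (4). The accuracy claim follows as in Step 4. The linear program has $\mathcal O(nw+K)$ variables and $2K$ equality constraints, which with Lemma 4 gives the running time. $\blacksquare$

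### 4. Proof of Corollary 7

For the gradient, take $N=S^2/\varepsilon^2$ and put $\eta=\sqrt{S/N}=\varepsilon/\sqrt S$. Each of the three partition functions is underestimated by at most $\eta Z_\gamma(\theta)$. Moreover, $Z_\gamma(\theta^\pm)\le\sqrt S\,Z_\gamma(\theta)$. The ratio in the shift rule thus has error at most $2\eta+2\eta\sqrt S\le4\varepsilon$.

For the tilted state, assume $\gamma>0$ as before. In the Lanczos basis generated by $|\psi\rangle$, the operator $O$ is a tridiagonal matrix $\mathsf J$ with positive off-diagonal entries. The Gauss quadrature is the spectral measure of the first basis vector $e_1$ under the leading $K\times K$ block $\mathsf J_K$ [25]. If $\mathsf J$ has at most $K$ rows, take $\mathsf J_K=\mathsf J$.

Let $a=e^{\gamma\mathsf J/2}e_1$ and $b=e^{\gamma\mathsf J_K/2}e_1$, padding $b$ with zeros. Shifting the diagonal to be nonnegative and expanding the exponentials shows that $a\ge b\ge0$ entrywise. Therefore
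$$\|a-b\|^2\le\|a\|^2-\|b\|^2=Z_\gamma-\tilde Z_\gamma.$$
With $N=S/\varepsilon^4$ we get $\|a-b\|\le\varepsilon\|a\|$. The normalized vectors then give means of $M$ within $4\varepsilon$ of each other.

The vector $b$ equals $P(O)|\psi\rangle$ for a known polynomial $P$ of degree below $K$. It remains to compute $\langle\psi|O^iMO^j|\psi\rangle$ for $i,j<K$. Apply the proof of Lemma 4 to the Taylor coefficients of $\log\langle\psi|e^{sO}e^{uM}e^{tO}|\psi\rangle$, treating $U^\dagger MU$ as one more term. These coefficients also add over disconnected components, so the time bound is unchanged. $\blacksquare$

### 5. Proof of Corollary 8

Let $E_0$ be the ground energy and $\gamma<0$. We have
$$\chi e^{\gamma E_0}\le Z_\gamma\le e^{\gamma E_0},\qquad Z_{2\gamma}\le e^{\gamma E_0}Z_\gamma,$$
so $S_\gamma\le1/\chi$. With $N=4/\chi$, either surrogate satisfies
$$\tfrac12\chi e^{\gamma E_0}\le\tilde Z_\gamma\le e^{\gamma E_0}.$$
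Hence $0\le\tilde{\mathcal L}_\gamma-E_0\le\log(2/\chi)/|\gamma|$. Taking $|\gamma|=\log(2/\chi)/\delta$ in Theorem 5 proves the first claim.

For integer spectra, one $\tilde\mu$ satisfies these inequalities for all $\gamma<0$. Its lowest atom is therefore exactly $E_0$. $\blacksquare$

## Appendix C: Hardness

### 1. Proof of Theorem 9

Write $\beta=|\gamma|$. After each layer of $C$, swap all $m$ qubits into fresh ones, as in Ref. [27]. The new circuit, still called $C$, has $2D$ layers with at most $m$ gates each, and every qubit meets at most three gates.

**Step 1: a tree of clocks.** Take a complete binary tree of depth $d$, with root $o$ and $m$ leaves. Give each vertex an independent uniform *lag*: $\xi_o\in\{0,\dots,T\}$, and $\xi_v\in\{0,\dots,L\}$ for $v\ne o$. Define
$$y_v=T-\sum_{u\text{ on the path from }o\text{ to }v}\xi_u,\qquad T_v=T-L\cdot\mathrm{depth}(v),$$
where the path includes both ends. The clock reading $x_v$ is $y_v$ clipped to $[0,T_v]$. Let $\pi$ be the law of $x=(x_v)$, and call $x$ *legal* if $\pi(x)>0$.

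If $c$ is a child of $v$, then $x_c$ equals $x_v-\xi_c$ clipped to $[0,T_c]$. This holds even when $y_v$ is itself clipped, because $T_c=T_v-L$. Thus
$$\pi(x)=\frac1{T+1}\prod_{c\ne o}\pi_c(x_c\mid x_{\mathrm{parent}(c)}),\tag{C1}$$
and a child's reading lies between $0$ and $L$ below its parent's.

The root reads $0$ only in the configuration $\bot$ where all clocks read $0$. It reads $T$ only in the configuration $\top$ where all clocks read $T_v$. Therefore
$$\pi(\bot)=\pi(\top)=\frac1{T+1}.$$
In any legal configuration, two leaves differ by at most $dL$.

Join two legal configurations by an edge if they differ by one unit in one clock. Define
$$\mathcal E(f)=\sum_{\text{edges }\{x,x'\}}c_{xx'}\big(f(x)-f(x')\big)^2,\qquad c_{xx'}=\min\{\pi(x),\pi(x')\}.$$
Let $\mathsf A$ be the real symmetric matrix with $\langle\sqrt\pi f|\mathsf A|\sqrt\pi f\rangle=\mathcal E(f)$. It is positive semidefinite, has nonpositive off-diagonal entries, and annihilates the unit vector $\sqrt\pi$.

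**Step 2: the Hamiltonian.** Assign the gates of each layer to distinct leaves. A gate in layer $s$ counts as executed when its leaf reads at least $t_s=s(dL+1)$. The largest leaf reading is $T-dL=t_{2D}$. Let $U_x$ be the product of the executed gates in layer order, so $U_\bot=\mathbb I$ and $U_\top=C$.

Suppose a leaf advances from $t_s-1$ to $t_s$ along an edge $x\to x'$. Every other leaf then reads strictly between $t_{s-1}$ and $t_{s+1}$. So all earlier layers are complete and no later layer has begun. Hence $U_{x'}=GU_x$, where $G$ is that leaf's gate in layer $s$, or the identity if it has none. On all other edges the same holds with $G=\mathbb I$.

Store clock $v$ in unary on qubits $(v,1),\dots,(v,T_v)$. Its move between $j-1$ and $j$ flips qubit $(v,j)$. For a legal configuration in which $v$ has one of these readings, the readings of its neighbours can be found from their qubits with index within $L+2$ of $j$. By Eq. (C1), these readings determine whether the move is legal and by what ratio it changes $\pi$.

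Consider each pattern $\eta$ of the qubits of $v$ and its neighbours in this window, excluding $(v,j)$, that permits the move. Let $\omega_0,\omega_1>0$ be the products of the factors of Eq. (C1) involving $v$, before and after the move. Define
$$O_{v,j}=\sum_\eta\min\{\omega_0,\omega_1\}\,|\eta\rangle\langle\eta|\otimes B_\eta^\dagger B_\eta,\qquad B_\eta=\frac{\langle1|\otimes\mathbb I}{\sqrt{\omega_1}}-\frac{\langle0|\otimes G}{\sqrt{\omega_0}},$$
where the bras act on qubit $(v,j)$. Then $0\preceq O_{v,j}\preceq2\,\mathbb I$. With $\Pi$ the projector onto output 1, set
$$O=\sum_{v,j}O_{v,j}-\frac1\beta\,|1\rangle\langle1|_{(o,T)}\otimes\Pi.$$
Splitting each $O_{v,j}$ into two equal halves shows that $O$ has range $\mathcal O(L)$. Clearly $O\succeq-1/\beta$.

The legal subspace is invariant under $O$ and contains the all-zero state. On it, conjugation by $\sum_x|x\rangle\langle x|\otimes U_x$ turns $O$ into
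$$\mathsf A\otimes\mathbb I-\frac1\beta|\top\rangle\langle\top|\otimes C^\dagger\Pi C.$$
The initial data state has weight $p$ on the range of $C^\dagger\Pi C$. Therefore $Z_\gamma=(1-p)z_0+pz_1$, where
$$z_0=\langle\bot|e^{-\beta\mathsf A}|\bot\rangle,\qquad z_1=\langle\bot|e^{-\beta\mathsf A+|\top\rangle\langle\top|}|\bot\rangle.$$

**Step 3: effective resistance.** We prove that every real function $f$ satisfies
$$|f(\top)-f(\bot)|^2\le R\,\mathcal E(f).\tag{C2}$$

Regard $f$ as a function of the lags. Increasing only $y_v$ by one lowers $\xi_v$ by one and raises the lags of its children by one. Let $\nabla_vf$ be the resulting change in $f$, set to zero if a lag would leave its range. This move is injective and the lags are uniform. So the lag vectors on which it takes $x$ to a different configuration $x'$ have probability at most $c_{xx'}$, and
$$\sum_v\mathbb E(\nabla_vf)^2\le\mathcal E(f).\tag{C3}$$

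Let $\partial_vf$ be the change when only $\xi_v$ is lowered by one, set to zero if $\xi_v=0$. This advances the whole subtree of $v$. Let $\mathbb E_v$ average over the lags of the proper descendants of $v$, and put
$$a_v=\mathbb E|\mathbb E_v\partial_vf|,\qquad b_v=\mathbb E|\nabla_vf|,\qquad\lambda=1+1/L.$$
At a leaf, $a_v=b_v$. We claim that a vertex $v$ with children $c,c'$ satisfies
$$a_v\le\lambda^2(b_v+a_c+a_{c'}).\tag{C4}$$

Fix the lags outside the subtree of $v$. Let $g(k,i,j)$ be the mean of $f$ given $\xi_v=k$, $\xi_c=i$ and $\xi_{c'}=j$. A distribution in place of an argument denotes averaging. Let $u,u_-,u_+$ be uniform on $\{0,\dots,L\}$, $\{0,\dots,L-1\}$ and $\{1,\dots,L\}$ respectively, so $u_\pm\le\lambda u$. For $\xi_v=k\ge1$,
$$\begin{aligned}\mathbb E_v\partial_vf={}&\big[g(k-1,u,u)-g(k-1,u_+,u_+)\big]\\&+\big[g(k-1,u_+,u_+)-g(k,u_-,u_-)\big]\\&+\big[g(k,u_-,u_-)-g(k,u,u)\big].\end{aligned}$$
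The middle bracket is the mean of $\nabla_vf$ with both child lags drawn from $u_-$. It contributes at most $\lambda^2b_v$ to $a_v$.

In the outer brackets, change one child's distribution at a time. For any function $\varphi$ on $\{0,\dots,L\}$, summation by parts gives
$$\varphi(u)-\varphi(u_+)=\sum_{i=1}^L\frac{L+1-i}{L(L+1)}\big(\varphi(i-1)-\varphi(i)\big),$$
$$\varphi(u_-)-\varphi(u)=\sum_{i=1}^L\frac{i}{L(L+1)}\big(\varphi(i-1)-\varphi(i)\big).$$
For each $i$, the two coefficients are nonnegative and sum to $1/L$.

Let $a_c(i)=\mathbb E\big[\,|\mathbb E_c\partial_cf|\ \big|\ \xi_c=i\big]$, so that $\sum_{i=1}^La_c(i)=(L+1)a_c$. Take absolute values, and average over $k$ and the outside lags. The sibling's distribution is always at most $\lambda u$, and each of $k$ and $k-1$ takes any given value at most once. The changes to the distribution of $c$ in the two brackets thus contribute at most
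$$\frac\lambda L\sum_{i=1}^La_c(i)=\lambda^2a_c.$$
The same holds for $c'$, which proves Eq. (C4).

Iterating gives $a_o\le\lambda^{2d}\sum_vb_v$. The tree has fewer than $2m$ vertices, so Cauchy–Schwarz and Eq. (C3) give $a_o\le\lambda^{2d}\sqrt{2m\,\mathcal E(f)}$. Telescoping over $\xi_o$ gives $|f(\top)-f(\bot)|\le(T+1)a_o$. Since $\lambda^{4d}\le m^{6/L}$, Eq. (C2) follows.

**Step 4: crossing the clock in a short time.** We use a discrete form of Moser's logarithmic estimate [28]. For $\kappa>0$, write
$$(\mathsf A+\kappa)^{-1}|\top\rangle=|\sqrt\pi f\rangle.$$
The function $f$ is positive on the connected component of $\top$. That component contains $\bot$, by Eq. (C2) applied to its indicator function. At each of its configurations,
$$\sum_{x'}c_{xx'}\big(f(x)-f(x')\big)+\kappa\pi(x)f(x)\ge0.$$
Dividing by $f(x)$ and summing over the component gives
$$\sum_{\{x,x'\}}c_{xx'}\frac{(f(x)-f(x'))^2}{f(x)f(x')}\le\kappa.$$
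Now $(\log a-\log b)^2\le(a-b)^2/(ab)$ for $a,b>0$. So $\log f$, extended by zero outside the component, has $\mathcal E(\log f)\le\kappa$. Equation (C2) gives $f(\bot)\ge f(\top)e^{-\sqrt{\kappa R}}$.

The zero mode $\sqrt\pi$ gives $\langle\top|(\mathsf A+\kappa)^{-1}|\top\rangle\ge\pi(\top)/\kappa$. Put $k(s)=\langle\bot|e^{-s\mathsf A}|\top\rangle\in[0,1]$. Since $\pi(\bot)=\pi(\top)$,
$$\int_0^\infty\kappa e^{-\kappa s}k(s)\,ds\ge\frac{e^{-\sqrt{\kappa R}}}{T+1}.\tag{C5}$$

Choose $\ell=4R/\beta+2\log(2T+2)$ and $\kappa=4\ell/\beta$. Then $\sqrt{\kappa R}\le\ell/2+2R/\beta$, so the right side of Eq. (C5) is at least $2e^{-\ell}$. Times $s>\beta/4$ contribute at most $e^{-\ell}$ to the integral. Hence $k(s_0)\ge e^{-\ell}$ for some $s_0\le\beta/4$.

All entries of $e^{-s\mathsf A}$ are nonnegative. For every $s\ge\beta/4$, therefore,
$$k(s)\ge k(s_0)\,\langle\top|e^{-(s-s_0)\mathsf A}|\top\rangle\ge\frac{e^{-\ell}}{T+1}.$$
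Every term of the Dyson series for $z_1$ is nonnegative. Keeping the first correction, restricted to $\beta/4\le s\le3\beta/4$, gives
$$z_1-z_0\ge\frac1\beta\int_0^\beta k(s)k(\beta-s)\,ds\ge\frac{e^{-2\ell}}{2(T+1)^2}=\frac{e^{-8R/\beta}}{32(T+1)^6}.$$
This is Eq. (5).

**Step 5: deciding the circuit.** Build a second Hamiltonian with $\mathbb I-\Pi$ in place of $\Pi$. The two partition functions differ by $(2p-1)(z_1-z_0)$, which has magnitude at least $(z_1-z_0)/3$. Both instances have $Z_{2\gamma}\le e^2$, so estimates with $N$-shot accuracy determine the difference to within $2e/\sqrt N$. For the stated $N$ this is less than $(z_1-z_0)/3$, and the sign decides the circuit. $\blacksquare$

### 2. Proof of Corollary 10

Pad $m$ to a power of two, and apply Theorem 9 with $L=\lceil12/\epsilon\rceil$ and $|\gamma|=R$. The range is constant, $T=m^{o(1)}$, $\log N=\mathcal O(\log m)$, and $R\le m^{1+\epsilon/2+o(1)}$. The assumed algorithm then decides the circuit in time
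$$\exp\!\big(\mathcal O(R^{1-\epsilon}\log m)\big).$$
Since $(1+\epsilon/2)(1-\epsilon)<1-\epsilon/2$, this is $\exp(\mathcal O(m^{1-\epsilon/2}))$. $\blacksquare$
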